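# Dykstra's Algorithm for Shifted Convex Cones That Need Not Intersect: Convergence of the Steps in Finite Dimensions and Its Failure in Hilbert Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dykstra's algorithm finds the least squares projection onto an intersection of $r$ shifted convex cones, provided that the intersection is nonempty. We drop this proviso and ask whether the steps of the algorithm, that is, the differences of successive projections, still converge. Bauschke and Borwein (1994) proved that they do when $r=2$. We prove that in finite dimensions they converge for every $r$ and for arbitrary nonempty closed convex sets, and we bound the error at every cycle. The limit is zero if arbitrarily small shifts can make the sets meet, and is otherwise a certificate of infeasibility. For fixed cones in finite dimensions, the convergence is uniform over bounded sets of shifts and starting points. In every infinite-dimensional Hilbert space and for every $r\ge3$, we construct shifted cones for which the steps, and even the displacements over a full cycle, are unbounded.

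Key words and phrases: Dykstra's algorithm, shifted cones, inconsistent constraints, gap vectors, infeasibility certificates, asymptotic regularity.

AMS Classification numbers: Primary: 65K05. Secondary: 90C25, 47H09.

## 1. Introduction.

Restricted least squares problems are often solved by projecting onto one constraint at a time. Order and shape restrictions give convex cones, while bounds and inhomogeneous inequalities give shifted cones. Shifting brings a new difficulty. Cones always share the origin, but shifted cones may have no common point, and one may not know this before the computation starts.

Von Neumann (1950) treated two subspaces. Dykstra (1983) added correction terms to handle finitely many cones, and Dykstra (1984) allowed the cones to be shifted. Boyle and Dykstra (1986) extended the method to closed convex sets in Hilbert space. Han (1988) and Gaffke and Mathar (1989) recognized it as coordinate descent on a dual problem. These convergence theorems assume a nonempty intersection, as do the quantitative results of Pinto (2023) and Wang and Pong (2023).

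Without a common point, the projections may leave every bounded set. The natural quantities to follow are then the *steps* from each projection to the next. Bauschke and Borwein (1994) proved that for any two nonempty closed convex sets in Hilbert space, the steps converge in norm to plus or minus the shortest vector in the closure of the difference of the sets. For other splitting methods, limits of this kind are used to detect infeasibility (Banjac, Goulart, Stellato and Boyd (2019)).

For three or more sets, more is known about cyclic projections without corrections. Bauschke (2003) proved that their displacement over a full cycle always tends to zero. Alwadani, Bauschke, Revalski and Wang (2021) identified a generalized gap vector, which exists even when there is no limit cycle. Censor and Zaknoon (2018) survey the subject. We know of no published analogue of the Bauschke–Borwein theorem for Dykstra's cyclic algorithm on three or more arbitrary sets. With two sets, a correction term is updated by a nonexpansive map, but this tool is not available with three.

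We determine here exactly when that theorem extends.

**In finite dimensions the steps converge to the gap vector, for any finite number of nonempty closed convex sets** (Theorem 4.2). No boundedness, attainment or constraint qualification is needed. The main point is that a natural error measure, although not monotone, can never increase by more than a factor depending only on the dimension and the number of sets. When the gap vector is zero, for example, the squared steps in cycle $n$ from the starting point $g$ are at most such a factor times

$$\min_z\Big\{\frac{\|g-z\|^2}{n}+\sum_{i=1}^r \operatorname{dist}(z,C_i)^2\Big\}.$$

In that case this expression is also the exact order of the mean squared step over the first $n$ cycles (Theorem 4.1).

**In infinite dimensions the theorem fails for three or more sets** (Theorem 5.1). One shifted cone and two subspaces can produce unbounded steps, although their gap vector is zero. If one of the subspaces is enlarged to a cone, the displacements over a full cycle can be unbounded too. Hence Bauschke's (2003) theorem does not carry over to Dykstra's algorithm in Hilbert space.

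Some of the ideas have precedents. Our potential function is a translate of the dual objective of Han and of Gaffke and Mathar. The packing argument in Section 4 is in the spirit of the length bounds for steepest descent curves of Manselli and Pucci (1991). The example in Section 5 uses slow rotation through new dimensions, as in Hundal (2004). It also exploits the fact that the vector-valued maximal inequality of Fefferman and Stein (1971) fails in the supremum norm.

## 2. Notation and Setting.

Let $H$ be a real Hilbert space with inner product $(x,y)$. This includes $R^p$ with any weighted inner product. Let $r\ge2$, and let $C_1,\dots,C_r\subset H$ be nonempty, closed and convex. We write $P(x\mid C)$ for the projection of $x$ onto $C$. A *shifted cone* is a set $K-b$, where $K$ is a closed convex cone and $b\in H$. The dual cone is $K^*=\{y:(y,x)\le0\ \text{for all } x\in K\}$.

We give $H^r$ the sum inner product and write $\bar z=(z,\dots,z)$ for $z\in H$. Define $U:H^r\to H^r$ by $(Ux)_i=\sum_{j>i}x_j$. Then

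$$(x,Ux)=\tfrac12\Big\|\sum_i x_i\Big\|^2-\tfrac12\|x\|^2,\qquad \|U\|\le r/\sqrt2. \tag{2.1}$$

Let $G$ be the closure of $\{x-\bar z: x\in C_1\times\dots\times C_r,\ z\in H\}$. The following lemma defines the *gap vector*. Up to notation it is the vector of Alwadani et al. (2021), and we include a short proof.

**Lemma 2.1.** *There is exactly one $d\in H^r$ such that*

$$\sum_i d_i=0,\qquad Ud\in G,\qquad (d,y-Ud)\le0\quad\text{for all } y\in G. \tag{2.2}$$

**Proof.** Let $Q$ be the orthogonal projection onto $\mathcal M=\{x:\sum_i x_i=0\}$. Since $G$ is invariant under addition of vectors $\bar z$, the set $QG=G\cap\mathcal M$ is closed and convex. By (2.1), the operator $B=-QU$ on $\mathcal M$ satisfies $(Bx,x)=\frac12\|x\|^2$. Hence $B$ is invertible, and $B^{-1}$ is bounded and coercive.

With $y_0=-Bd$, condition (2.2) becomes

$$y_0\in QG,\qquad (B^{-1}y_0,y-y_0)\ge0\quad\text{for all } y\in QG.$$

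A variational inequality for a bounded coercive linear operator on a nonempty closed convex set has exactly one solution (Kinderlehrer and Stampacchia (1980), Chapter II). ∎

Thus $d=0$ if and only if $0\in G$, that is, if and only if arbitrarily small shifts can make the sets meet. In general, (2.1) and (2.2) give

$$\sum_i d_i=0,\qquad \sum_i(d_i,x_i)\le-\tfrac12\|d\|^2\quad\text{whenever } x_i\in C_i. \tag{2.3}$$

A nonzero $d$ therefore certifies that the sets have no common point. For $C_i=K_i-b_i$ it is a certificate of Farkas type: $d_i\in K_i^*$, $\sum_i d_i=0$ and $\sum_i(b_i,d_i)=\frac12\|d\|^2$.

A *limit cycle* is a list $z_0,z_1,\dots,z_r$ with $z_0=z_r$ and $z_i=P(z_{i-1}\mid C_i)$. A common point is a special case. If a limit cycle exists, then $d_i=z_{i-1}-z_i$ satisfies (2.2). We do not assume that one exists.

Put $\mathcal C=(C_1\times\dots\times C_r)-Ud$. By (2.2),

$$h(x)=-(d,x)\ge0\quad\text{for } x\in\mathcal C.$$

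For $z\in H$ define

$$\Phi(z)=\sum_{i=1}^r\operatorname{dist}(z+d_i+\dots+d_r,\,C_i)^2-\|d\|^2=\min_{x\in\mathcal C}\{\|x-\bar z\|^2+2h(x)\}. \tag{2.4}$$

The two expressions agree because $(d,\bar z)=0$. Clearly $\Phi\ge0$. Since $Ud\in G$, we can make $\|x-\bar z\|$ arbitrarily small, and with it $h(x)=-(d,x-\bar z)$. Hence $\inf\Phi=0$. For a fixed $g\in H$, it follows that

$$\omega_n=\inf_{z\in H}\Big\{\frac{\|g-z\|^2}{n}+\Phi(z)\Big\} \tag{2.5}$$

decreases to zero as $n\to\infty$.

## 3. The Algorithm.

Start with $g_{0,r}=g$ and $q_{0,1}=\dots=q_{0,r}=0$. In cycle $n\ge1$, set $g_{n,0}=g_{n-1,r}$ and compute, for $i=1,\dots,r$,

$$g_{n,i}=P(g_{n,i-1}+q_{n-1,i}\mid C_i),\qquad q_{n,i}=g_{n,i-1}+q_{n-1,i}-g_{n,i}. \tag{3.1}$$

The corrections $q_{n,i}$ are the negatives of the increments $I_{n,i}$ of Dykstra (1984). The *steps* are

$$s_{n,i}=g_{n,i-1}-g_{n,i}=q_{n,i}-q_{n-1,i}.$$

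We write $q_n$ and $s_n$ for the corresponding elements of $H^r$. From (3.1),

$$g_{n,r}=g-\sum_i q_{n,i},\qquad g_{n,i}=g_{n,r}+(Us_n)_i,\qquad (q_{n,i},y-g_{n,i})\le0\quad(y\in C_i). \tag{3.2}$$

To compare the steps with $d$, put

$$e_n=s_n-d,\qquad \sigma_n=e_1+\dots+e_n=q_n-nd,\qquad x_n=\bar g_{n,r}+Ue_n.$$

By (3.2), $x_n\in\mathcal C$, and $x_n$ maximizes $(q_n,\cdot)$ over $\mathcal C$. Our measure of error is

$$\mu_n=\tfrac12\|e_n\|^2+h_n,\qquad\text{where } h_n=h(x_n)=-(d,Ue_n)\ge0. \tag{3.3}$$

When $d=0$ it is simply $\frac12\|s_n\|^2$. In all cases

$$\|e_n\|\le\sqrt{2\mu_n},\qquad \|Ue_n\|\le r\sqrt{\mu_n}. \tag{3.4}$$

Finally, define

$$E_0=\tfrac12\|g\|^2,\qquad E_n=\tfrac12\|g_{n,r}\|^2+(q_n,x_n)\quad(n\ge1).$$

**Lemma 3.1.** *For all $n\ge1$ and $m\ge0$,*

$$E_m-E_n\ge\tfrac12\|g_{m,r}-g_{n,r}\|^2+(\sigma_m-\sigma_n,Ue_n)-(m-n)h_n, \tag{3.5}$$

*with equality if $m=0$. In particular,*

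$$E_{n-1}-E_n\ge\mu_n, \tag{3.6}$$

*with equality if $n=1$.*

**Proof.** We have $E_m\ge\frac12\|g_{m,r}\|^2+(q_m,x_n)$, with equality if $m=0$. Subtract $E_n$ and use

$$(q_m-q_n,x_n)=(g_{n,r}-g_{m,r},\,g_{n,r})+(\sigma_m-\sigma_n,Ue_n)-(m-n)h_n.$$

This gives (3.5). For $m=n-1$ we have $g_{n-1,r}-g_{n,r}=\sum_i e_{n,i}$, so by (2.1) the right side of (3.5) equals $\mu_n$. ∎

## 4. Convergence of the Steps.

The first two results hold in every Hilbert space. For $1\le n<m$, put

$$\Psi(n,m)=-(\sigma_m-\sigma_n,Ue_n)+(m-n)h_n.$$

**Lemma 4.1.** *If $1\le n<m$ and $T=m-n$, then*

$$\sum_{j=n+1}^m\mu_j\le E_n-E_m\le\Psi(n,m)\le4r^2T\mu_n,\qquad \|\sigma_m-\sigma_n\|\le3rT\sqrt{\mu_n}. \tag{4.1}$$

*In particular, $\mu_{n+1}\le4r^2\mu_n$.*

**Proof.** The first two inequalities follow from (3.6) and (3.5). Write $E_n-E_m=Tu^2$ with $u\ge0$. By (3.4) and the Cauchy–Schwarz inequality, $\|\sigma_m-\sigma_n\|\le\sqrt2\,Tu$. Therefore

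$$Tu^2\le\Psi(n,m)\le T(\sqrt2\,ru\sqrt{\mu_n}+\mu_n).$$

This forces $u\le2r\sqrt{\mu_n}$. Substituting back gives the two remaining bounds. ∎

**Theorem 4.1.** *Let $\hat\mu_n=(\mu_1+\dots+\mu_n)/n$. In any Hilbert space,*

$$\frac{\omega_n}{12r^2}\le\hat\mu_n\le2\omega_n\qquad(n\ge1).$$

*In particular, $n^{-1}\sum_{j\le n}\|s_j-d\|^2\to0$.*

**Proof.** Note that $\|\sigma_j\|\le n\sqrt{2\hat\mu_n}$ for $j\le n$. For $x\in\mathcal C$ and $z\in H$,

$$\begin{aligned}
E_n&\ge\tfrac12\|g_{n,r}\|^2+(g-g_{n,r},z)+(q_n,x-\bar z)\\
&\ge(g,z)-\tfrac12\|z\|^2+(\sigma_n,x-\bar z)-nh(x).
\end{aligned}$$

Since $n\hat\mu_n\le E_0-E_n$ by (3.6), we obtain

$$\hat\mu_n\le\frac{\|g-z\|^2}{2n}+\sqrt{2\hat\mu_n}\,\|x-\bar z\|+h(x).$$

The middle term is at most $\frac12\hat\mu_n+\|x-\bar z\|^2$. The upper bound now follows from (2.4) and (2.5).

For the lower bound, choose $j\le n$ with $\mu_j\le\hat\mu_n$, and take $z=g_{j,r}$. Using $x=x_j$ in (2.4) gives

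$$\Phi(z)\le(r^2+2)\mu_j\le2r^2\hat\mu_n.$$

We have $E_0-E_1=\mu_1$, and $E_l-E_{l+1}\le4r^2\mu_l$ for $l\ge1$ by (4.1). Hence $E_0-E_j\le(4r^2+1)n\hat\mu_n$. Now (3.5), applied to the indices $0$ and $j$, gives

$$\tfrac12\|g-z\|^2\le E_0-E_j+(\sigma_j,Ue_j)\le(4r^2+1+\sqrt2\,r)\,n\hat\mu_n\le5r^2n\hat\mu_n.$$

Thus $\omega_n\le12r^2\hat\mu_n$. ∎

Convergence in the mean leaves room for rare large steps, and Section 5 shows that these can occur. The next theorem rules them out in finite dimensions. The idea is that growth of $\mu_n$ through many orders of magnitude would produce many well separated vectors in a fixed ball.

**Theorem 4.2.** *Suppose that $\dim H=p<\infty$. There is a constant $\Gamma$, depending only on $p$ and $r$, such that for all nonempty closed convex sets $C_1,\dots,C_r$ and all $g\in H$,*

$$\mu_m\le\Gamma\mu_n\qquad(m\ge n\ge1), \tag{4.2}$$

$$\|s_n-d\|^2\le4\Gamma\omega_n\qquad(n\ge1). \tag{4.3}$$

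*Consequently $g_{n,i-1}-g_{n,i}\to d_i$ for every $i$, and $g_{n,r}-g_{n-1,r}\to0$.*

**Proof.** Fix $m>n$. We may assume that $\mu_m>0$. Then $\mu_j>0$ for all $j\le m$, by Lemma 4.1.

We select times, working backward from $n_0=m$. Given $n_k$, put $\varepsilon_k=\sqrt{\mu_{n_k}}$, and let $n_{k+1}$ be the largest $j$ with

$$n\le j<n_k\qquad\text{and}\qquad\sqrt{\mu_j}\le\frac{\varepsilon_k}{64r^4}.$$

Stop when there is no such $j$, and let $n_\Lambda$ be the last time selected. By maximality and the inequality $\sqrt{\mu_{j+1}}\le2r\sqrt{\mu_j}$,

$$\frac{\varepsilon_k}{128r^5}\le\varepsilon_{k+1}\le\frac{\varepsilon_k}{64r^4},\qquad \mu_j\ge\varepsilon_k^2\quad(n_k\le j\le m). \tag{4.4}$$

Also $\sqrt{\mu_n}\ge\varepsilon_\Lambda/(64r^4)$. Therefore

$$\mu_m\le(128r^5)^{2\Lambda+2}\mu_n, \tag{4.5}$$

and it remains to bound $\Lambda$.

For $1\le k\le\Lambda$, put

$$T_k=m-n_k,\qquad \Delta_k=E_{n_k}-E_m,\qquad \Psi_k=\Psi(n_k,m),$$

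$$v_k=\frac{\sigma_m-\sigma_{n_k}}{T_k\varepsilon_k},\qquad y_k=-\frac{Ue_{n_k}}{\varepsilon_k}.$$

By (3.4), (4.1) and (4.4), we have $\|y_k\|\le r$, $\|v_k\|\le3r$, and

$$T_k\varepsilon_k^2\le\Delta_k\le\Psi_k=T_k\varepsilon_k^2(y_k,v_k)+T_kh_{n_k}\le4r^2T_k\varepsilon_k^2. \tag{4.6}$$

Let $1\le k<l\le\Lambda$. Apply (3.5) with $n_k$ in place of $n$ and the *earlier* time $n_l$ in place of $m$. Since $\sigma_{n_k}-\sigma_{n_l}=T_l\varepsilon_lv_l-T_k\varepsilon_kv_k$, this gives

$$\Delta_l-\Delta_k\ge T_l\varepsilon_l\varepsilon_k(y_k,v_l)+T_lh_{n_k}-\Psi_k.$$

By (4.6), $\Psi_k\le4r^2\Delta_k$. By (3.6), $\Delta_k\le\Delta_l$. Hence

$$T_l\varepsilon_l\varepsilon_k(y_k,v_l)+T_lh_{n_k}\le4r^2\Delta_l\le16r^4T_l\varepsilon_l^2.$$

Dividing by $T_l\varepsilon_l\varepsilon_k$ and using (4.4), we find

$$(y_k,v_l)+\frac{h_{n_k}}{\varepsilon_k\varepsilon_l}\le\frac14. \tag{4.7}$$

Because $h_{n_k}\ge0$, (4.7) shows that $(y_k,v_l)\le\frac14$. Because $(y_k,v_l)\ge-3r^2$, it also shows that

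$$\frac{h_{n_k}}{\varepsilon_k^2}\le\Big(\frac14+3r^2\Big)\frac{\varepsilon_l}{\varepsilon_k}\le\frac14.$$

Then (4.6) yields $(y_k,v_k)\ge\frac34$. Thus $(y_k,v_k-v_l)\ge\frac12$, and so

$$\|v_k-v_l\|\ge\frac1{2r}.$$

The points $v_1,\dots,v_\Lambda$ lie in a ball of radius $3r$ in a space of dimension $rp$. Comparing volumes gives $\Lambda\le(12r^2+1)^{rp}$. With (4.5), this proves (4.2).

Averaging (4.2) over the earlier index gives $\mu_n\le\Gamma\hat\mu_n$, so (4.3) follows from Theorem 4.1. The last assertions hold because $\omega_n\to0$ and $\sum_i d_i=0$. ∎

The value of $\Gamma$ obtained here is doubly exponential in $p$. Section 5 shows that some dependence on $p$ is unavoidable when $r\ge3$.

**Corollary 4.1.** *If $\dim H<\infty$, exactly one of the following occurs.*

i) *The sets intersect. Then $s_n\to0$, and every $g_{n,i}$ converges to the projection of $g$ onto the intersection.*

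ii) *The sets do not intersect, but $d=0$. Then $s_n\to0$ and $\|g_{n,i}\|\to\infty$ for every $i$.*

iii) *The gap vector is nonzero. Then $s_n$ converges to the certificate $d$ in (2.3).*

*Whenever a limit cycle exists, and in particular in case i), $\|s_n-d\|=o(n^{-1/2})$.*

**Proof.** The convergence of the projections in i) is the theorem of Boyle and Dykstra (1986). In ii), since $s_n\to0$, any cluster point of some sequence $g_{n,i}$ would belong to all the sets.

If $z_0,\dots,z_r$ is a limit cycle, then $\Phi(z_r)=0$, so Theorem 4.1 gives $\sum_j\mu_j\le2\|g-z_r\|^2$. By (4.2),

$$\tfrac12n\mu_n\le\Gamma\sum_{j>n/2}\mu_j\to0.\qquad∎$$

For shifted cones, one rate serves for all shifts, feasible or not.

**Corollary 4.2.** *Let $K_1,\dots,K_r$ be closed convex cones in a finite-dimensional space $H$. There are numbers $\delta_n\to0$, depending only on the cones, such that for all $g\in H$ and $b\in H^r$ the steps for the sets $K_i-b_i$ satisfy*

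$$\|s_n-d\|^2\le\delta_n(\|g\|^2+\|b\|^2).$$

*If the cones are semialgebraic, one may take $\delta_n=O(n^{-\alpha})$ for some $\alpha>0$.*

**Proof.** Let $d$ and $d'$ correspond to the shifts $b$ and $b'$. The set $G$ for the shift $b$ is obtained from the one for the zero shift by subtracting $b$. Adding the two inequalities (2.2) and using (2.1) therefore gives

$$\tfrac12\|d-d'\|^2\le(d-d',b-b').$$

Thus $d$ is continuous in $b$, and so is $\Phi(z)$ for each $z$.

Define $\omega_t(g,b)$ by (2.5) for real $t\ge1$. This function is upper semicontinuous and positively homogeneous of degree two in $(g,b)$, and it decreases to zero as $t\to\infty$. By Dini's theorem for upper semicontinuous functions, its supremum $\Omega(t)$ over the unit sphere tends to zero. By (4.3), we may take $\delta_n=4\Gamma\Omega(n)$.

For semialgebraic cones, $\Omega$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function that tends to zero at infinity is $O(t^{-\alpha})$ for some $\alpha>0$ (see Bochnak, Coste and Roy (1998), Chapter 2). ∎

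## 5. Failure in Infinite Dimensions.

We first build a finite-dimensional example with three sets, in which a shift of fixed size produces a large step. The first set emits a vector of bounded length that visits $J$ coordinate directions in turn, spending much less time at each than at the one before. The second set keeps a moving average of each coordinate, on the matching time scale. At the end, all $J$ averages are bounded away from zero at once.

**Lemma 5.1.** *For each integer $J\ge1$, the space $R^{2J+3}$ contains a shifted polyhedral cone $C_1=K_1-b$ with $\|b\|=\sqrt2$, subspaces $C_2$ and $V$, and a polyhedral cone $V'\supset V$, such that $C_1\cap C_2\cap V\ne\emptyset$ and the following hold for some $N$, with $g=0$.*

i) *If $C_3=V$, then $\|s_{N,3}\|\ge\sqrt J/40$.*

ii) *If $C_3=V'$, then $\|g_{N,3}-g_{N-1,3}\|\ge\sqrt J/40$.*

**Proof.** Write the space as an orthogonal sum $V\oplus Z$. Let $f_0,\dots,f_J$ be an orthonormal basis of $V$, and let $a,c,v_1,\dots,v_J$ be one of $Z$. Put

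$$\theta=\frac1{2\log2},\qquad \nu=\frac{a+\theta c}{\sqrt{1+\theta^2}},\qquad v_0=\frac{\theta a-c}{\sqrt{1+\theta^2}},\qquad A=a+c.$$

Then $\nu,v_0,v_1,\dots,v_J$ is also an orthonormal basis of $Z$, and $(c,v_0)<0$. Moreover,

$$a+\tfrac12c=\chi\nu+\gamma v_0,$$

where $\chi>0$ and $\gamma=(\theta-\frac12)/\sqrt{1+\theta^2}=0.179\ldots>7/40$.

*Step 1: A slowly turning sequence.* Join the unit vectors

$$v_0,\quad (v_0+v_1)/\sqrt2,\quad\dots,\quad(v_0+v_J)/\sqrt2$$

in this order by shortest great circle arcs. Divide each arc into $M\ge2$ equal parts. This gives unit vectors $\hat u_0,\dots,\hat u_F$, where $F=JM$, with consecutive angles at most $\pi/(3M)$.

Let $\eta=\cos(\pi/(2M))$, and fix $M$ so large that $\eta^F\ge\frac12$. Set $u_k=\gamma\eta^k\hat u_k$. These vectors are orthogonal to $\nu$, and $u_0=\gamma v_0$. Their norms decrease strictly, and $\eta$ is less than the cosine of each consecutive angle. Therefore

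$$(u_k,u_l-u_k)<0\quad(l>k),\qquad (u_{k+1},u_k-u_{k+1})>0. \tag{5.1}$$

For $0\le k\le F$ and $1\le j\le J$ we also have

$$(u_k,v_j)\ge0,\qquad (u_k,v_0)\ge\gamma/3,\qquad (u_{jM},v_j)\ge\gamma/3. \tag{5.2}$$

*Step 2: The intended trajectory.* Let $L$ be a large integer. All limits and order symbols below refer to $L\to\infty$, with $J$ and $M$ fixed, and are uniform in $n$.

Divide the cycles into consecutive *phases* $k=0,\dots,F$ of lengths $\tau_k=L^{F-k}$. Let $n_k=\tau_0+\dots+\tau_k$ be the last cycle of phase $k$, and put $T=\tau_0$ and $N=n_F$. Define $\beta>0$ by $(1+\beta^2)^T=2$, so that $T\beta^2\to\log2$.

Start with $S_0=0$ and $y_0=c$. For $n$ in phase $k$, define $\lambda_n$ and $z_n,S_n\in Z$ by

$$z_n=A-\lambda_ny_k,\qquad S_n=S_{n-1}+z_n,\qquad \lambda_n=\beta^2(S_n,y_k). \tag{5.3}$$

These equations have a unique solution, given by

$$\lambda_n=\frac{\beta^2(S_{n-1}+A,\,y_k)}{1+\beta^2\|y_k\|^2}.$$

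At the end of phase $k<F$, define $y_{k+1}$ by letting $y_{k+1}-y_k$ be the projection of $2(u_k-u_{k+1})$ onto the orthogonal complement of $S_{n_k}$. Thus

$$(S_{n_k},y_{k+1}-y_k)=0. \tag{5.4}$$

In phase $0$, with $\rho=(1+\beta^2)^{-1}$, we have $\lambda_n=1-\rho^n$ and $z_n=a+\rho^nc$. It follows that $S_T/T\to a+\theta c$, and that

$$S_n/n-S_T/T\ \text{ is a nonnegative multiple of } c\qquad(1\le n\le T). \tag{5.5}$$

We claim that for $n$ in any phase $k\ge1$,

$$y_k\to c+2(u_0-u_k),\qquad S_n/T\to a+\theta c,\qquad \lambda_n\to\tfrac12,\qquad z_n\to\chi\nu+u_k. \tag{5.6}$$

We use induction on $k$. The direction of $S_{n_{k-1}}$ tends to $\nu$, which is orthogonal to $u_{k-1}-u_k$. This gives the first limit. As long as $\|S_{n-1}\|\le2T$, both $\lambda_n$ and $z_n$ are $O(1)$. The phase has at most $T/L$ cycles and $\|a+\theta c\|<2$, so this bound persists and the second limit follows. Then $\lambda_n\to(\log2)(a+\theta c,c)=\frac12$, and the last limit follows from (5.3).

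*Step 3: The inequalities needed for convexity.* We show that, for large $L$,

$$(S_n,y_k-y_l)\ge0\qquad\text{for every } n \text{ in phase } k \text{ and every } l. \tag{5.7}$$

Suppose first that $l>k$. Fix $l$ and use downward induction on $k$, including the time $n_{k-1}$ in the assertion when $k\ge1$. At $n=n_k$, (5.4) shows that the left side of (5.7) equals $(S_{n_k},y_{k+1}-y_l)$. This is zero if $l=k+1$, and is nonnegative by induction otherwise.

If $k\ge1$, the increments of the left side during phase $k$ satisfy

$$(z_n,y_k-y_l)\to2(u_k,u_l-u_k)<0,$$

by (5.6) and (5.1). The inequality therefore holds at all earlier times of the phase, and at $n_{k-1}$. If $k=0$, it follows from (5.5), because

$$(c,y_0-y_l)\to2(c,v_0)(v_0,u_l-u_0)>0.$$

For $l<k$, it suffices by telescoping to prove that $(S_n,y_{j+1}-y_j)\ge0$ whenever $n\ge n_j$. This quantity vanishes at $n_j$. During phase $j+1$ its increments tend to $2(u_{j+1},u_j-u_{j+1})>0$. All later phases together change it by only $O(\tau_{j+1}/L)$. This proves (5.7).

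*Step 4: The three sets.* Put $t_n=\lambda_n/\beta>0$ for $1\le n\le N$, and $t_0=0$. Choose $\Theta$ so large that $\Theta t_n\ge(S_n,A)$ for all $n\le N$. Let $K_1$ be the cone generated by

$$f_0-\beta y_k\quad(0\le k\le F),\qquad \Theta f_0-A,\qquad \pm f_1,\dots,\pm f_J.$$

Set $b=-A$, so that $C_1=A+K_1$.

For $n$ in phase $k$, put

$$X_n=A+t_n(f_0-\beta y_k)=t_nf_0+z_n,\qquad Y_n=t_nf_0+S_n.$$

By (5.3), $(Y_n,f_0-\beta y_l)=\beta(S_n,y_k-y_l)$. Thus (5.7) and the choice of $\Theta$ show that $-Y_n\in K_1^*$. Also $X_n\in C_1$ and $(Y_n,X_n-A)=0$. Since $X_n-Y_n=-S_{n-1}$, we conclude that

$$P(\varphi-S_{n-1}\mid C_1)=\varphi+X_n\qquad\text{for all }\varphi\in\operatorname{span}(f_1,\dots,f_J). \tag{5.8}$$

For $1\le j\le J$, define $\beta_j>0$ and $\rho_j=(1+\beta_j^2)^{-1}$ by requiring $\rho_j^{\tau_{jM}}=\frac12$. Let

$$C_2=\operatorname{span}\{f_0,\ a,\ c,\ f_1+\beta_1v_1,\ \dots,\ f_J+\beta_Jv_J\}.$$

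The point $\Theta f_0$ belongs to $C_1\cap C_2\cap V$.

*Step 5: Proof of* i). Run (3.1) with $g=0$ and $C_3=V$. A correction for a subspace is orthogonal to that subspace and does not affect the next projection onto it. Induction on $n$, using (5.8), gives for $1\le n\le N$

$$\begin{aligned}
g_{n,1}&=t_nf_0+\varphi_{n-1}+z_n, & q_{n,1}&=-Y_n,\\
g_{n,2}&=t_nf_0+\varphi_n+w_n, &&\\
g_{n,3}&=t_nf_0+\varphi_n, & q_{n,3}&=W_n=w_1+\dots+w_n.
\end{aligned}$$

Here $\varphi_0=0$, $\varphi_n\in\operatorname{span}(f_1,\dots,f_J)$, and $w_n\in Z$ has the same $a$ and $c$ coordinates as $z_n$. Projecting onto the line through $f_j+\beta_jv_j$ gives $(w_n,v_j)=\beta_j(\varphi_n,f_j)$ and, with $w_0=0$,

$$(w_n,v_j)=\rho_j(w_{n-1},v_j)+(1-\rho_j)(z_n,v_j)\qquad(1\le j\le J). \tag{5.9}$$

In phase $0$ we have $w_n=z_n$. By (5.2), (5.6) and (5.9), for $T<n\le N$ the vectors $w_n$ are $O(1)$ and satisfy

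$$(w_n,v_0)\ge\gamma/3-o(1),\qquad (w_n,v_j)\ge-o(1). \tag{5.10}$$

During phase $jM$, the input $(z_n,v_j)$ in (5.9) is at least $\gamma/3-o(1)$, and this phase carries total weight $\frac12$. Hence $(w_n,v_j)\ge\gamma/6-o(1)$ at its end. At most $2\tau_{jM}/L$ cycles remain, and their total weight in (5.9) is $o(1)$. Therefore

$$(w_N,v_j)\ge\gamma/6-o(1)\qquad(1\le j\le J). \tag{5.11}$$

Since $s_{N,3}=w_N$, we have $\|s_{N,3}\|\ge\gamma\sqrt J/7$ for large $L$. This proves i).

*Step 6: Proof of* ii). Put

$$\xi=v_0+v_1+\dots+v_J-\kappa\nu,$$

where $\kappa$ is chosen so that $(W_{N-1},\xi)=0$. Since $W_{N-1}/T\to a+\theta c$, which is a positive multiple of $\nu$, this choice is possible and $\kappa\to0$. Let $V'=V+\{t\xi:t\ge0\}$.

By (5.10), $(w_n,\xi)>0$ for $T<n\le N$ when $L$ is large. Hence $(W_n,\xi)\le0$ for $T\le n\le N-1$. For $n\le T$ the same inequality follows from (5.5), since $W_n=S_n$ and $(c,\xi)\to(c,v_0)<0$.

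In cycle $n$, the vector to be projected onto the third set has $Z$-component $W_n$. Replacing $V$ by $V'$ therefore changes nothing before the third projection of cycle $N$. That projection acquires a $Z$-component of length

$$\frac{(W_N,\xi)}{\|\xi\|}=\frac{(w_N,\xi)}{\|\xi\|}\ge\frac{\gamma(J+2)/6-o(1)}{\sqrt{J+1+\kappa^2}},$$

by (5.10) and (5.11). For large $L$ this is at least $\gamma\sqrt J/7$. Since $g_{N-1,3}\in V$, assertion ii) follows. ∎

In this example $d=0$, and taking $z=0$ in (2.5) gives $\omega_N\le2$. So for $r\ge3$ the best constant in (4.3) grows at least linearly with the dimension.

**Theorem 5.1.** *Let $H$ be infinite-dimensional and let $r\ge3$. There are shifted cones $C_1,\dots,C_r$ in $H$, with gap vector zero, such that the algorithm started at $g=0$ satisfies*

$$\sup_n\|g_{n,r}-g_{n-1,r}\|=\infty.$$

*There is also such a family, with gap vector zero and with $C_2,\dots,C_r$ all subspaces, for which $\sup_n\|s_n\|=\infty$.*

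**Proof.** It suffices to take $r=3$, since the remaining sets may be chosen equal to $H$. Identify a closed subspace of $H$ with the Hilbert sum of the spaces in Lemma 5.1 for $J=16^k$, $k=1,2,\dots$. Form each of the three cones block by block, using $V'$ for the first assertion and $V$ for the second. Shift the first cone by the vector whose $k$th block is $2^{-k}$ times the vector $b$ of the lemma. This vector has finite norm.

The algorithm acts separately on the blocks, and it is positively homogeneous in $(g,b)$. The $k$th block of each iterate is thus $2^{-k}$ times the corresponding iterate in the lemma. At some cycle, the relevant displacement or step therefore has norm at least $2^{-k}4^k/40$. These bounds tend to infinity with $k$.

Finally, take a common point of the three sets in each of the first $l$ blocks, and zero in the others. The resulting vector lies in $C_2\cap C_3$, and its squared distance from $C_1$ is at most $2\sum_{k>l}4^{-k}$. Letting $l\to\infty$ shows that $d=0$. ∎

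In both examples the steps are unbounded, so they do not converge even weakly. Combining Theorems 4.2 and 5.1 with the two-set theorem of Bauschke and Borwein (1994), quoted in Section 1, gives the complete answer.

**Corollary 5.1.** *For a real Hilbert space $H$ and an integer $r\ge2$, the following are equivalent.*

i) *The steps converge in norm to the gap vector, for every starting point and every $r$ nonempty closed convex sets in $H$.*

ii) *The steps are bounded, for every starting point and every $r$ shifted cones in $H$.*

iii) *Either $r=2$ or $H$ is finite-dimensional.*

## REFERENCES

1. Alwadani, S., Bauschke, H.H., Revalski, J.P., and Wang, X. (2021). "The Difference Vectors for Convex Sets and a Resolution of the Geometry Conjecture," *Open Journal of Mathematical Optimization*, 2, article 5.
2. Banjac, G., Goulart, P., Stellato, B., and Boyd, S. (2019). "Infeasibility Detection in the Alternating Direction Method of Multipliers for Convex Optimization," *Journal of Optimization Theory and Applications*, 183, 490–519.
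3. Bauschke, H.H. (2003). "The Composition of Projections onto Closed Convex Sets in Hilbert Space Is Asymptotically Regular," *Proceedings of the American Mathematical Society*, 131, 141–146.
4. Bauschke, H.H. and Borwein, J.M. (1994). "Dykstra's Alternating Projection Algorithm for Two Sets," *Journal of Approximation Theory*, 79, 418–443.
5. Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*, Berlin: Springer.
6. Boyle, J.P. and Dykstra, R.L. (1986). "A Method for Finding Projections onto the Intersection of Convex Sets in Hilbert Spaces," in *Advances in Order Restricted Statistical Inference*, Lecture Notes in Statistics 37, Springer, 28–47.
7. Censor, Y. and Zaknoon, M. (2018). "Algorithms and Convergence Results of Projection Methods for Inconsistent Feasibility Problems: A Review," arXiv:1802.07529.
8. Dykstra, R.L. (1983). "An Algorithm for Restricted Least Squares Regression," *Journal of the American Statistical Association*, 78, 837–842.
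9. Dykstra, R.L. (1984). "An Algorithm for Least Squares Projections onto the Intersection of Shifted, Convex Cones," Technical Report 103, Department of Statistics and Actuarial Science, University of Iowa.
10. Fefferman, C. and Stein, E.M. (1971). "Some Maximal Inequalities," *American Journal of Mathematics*, 93, 107–115.
11. Gaffke, N. and Mathar, R. (1989). "A Cyclic Projection Algorithm via Duality," *Metrika*, 36, 29–54.
12. Han, S.-P. (1988). "A Successive Projection Method," *Mathematical Programming*, 40, 1–14.
13. Hundal, H. (2004). "An Alternating Projection That Does Not Converge in Norm," *Nonlinear Analysis*, 57, 35–61.
14. Kinderlehrer, D. and Stampacchia, G. (1980). *An Introduction to Variational Inequalities and Their Applications*, New York: Academic Press.
15. Manselli, P. and Pucci, C. (1991). "Maximum Length of Steepest Descent Curves for Quasi-Convex Functions," *Geometriae Dedicata*, 38, 211–227.
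16. Pinto, P. (2023). "On the Finitary Content of Dykstra's Cyclic Projections Algorithm," arXiv:2306.09791.
17. Von Neumann, J. (1950). *Functional Operators* (Vol. II), Princeton, N.J.: Princeton University Press.
18. Wang, X. and Pong, T.K. (2023). "Convergence Rate Analysis of a Dykstra-Type Projection Algorithm," arXiv:2301.03026.
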